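# Generalized maximum likelihood estimators that are sample means. With applications to sampling.

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\hat G$ be a Generalized Maximum Likelihood Estimator (GMLE) of the mixing distribution in a family $f(y\mid\theta)$, and let $T$ be a statistic with expectation $\eta(\theta)$. Then $E_G\eta(\theta)$ has two natural estimators, $E_{\hat G}\eta(\theta)$ and the sample mean of $T$. Greenshtein and Ritov showed that they coincide for the canonical statistic of an exponential family. We ask when else they coincide, and when one of them is always the larger.

Under mild conditions, with no differentiability, they always coincide if and only if the family is a union of regular exponential families with canonical statistic $T$. In a complete family this is also the only way for the GMLE to be unbiased. The one-sided question is governed by one-sided exponential tilting, and for normal and Poisson mixtures its answer is a Lévy–Khintchine formula. For stratified sampling we obtain a deterministic bound on the distance between the GMLE and the naive estimator.

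## 1. Introduction

Let $Y_1,\dots,Y_n$ be modeled as independent draws from a mixture $f_G(y)=\int f_\theta(y)\,dG(\theta)$. Here $f_\theta$, $\theta\in\Omega$, are densities with respect to a measure $\mu$ on a space $\mathcal Y$, and $G$ is unknown. Fix a statistic $T$ and put $\eta(\theta)=E_\theta T$. We compare two estimators of $E_G\eta(\theta)$,
$$\hat\eta=E_{\hat G}\,\eta(\theta)\qquad\text{and}\qquad \bar T=\frac1n\sum_i T(Y_i),\tag{1}$$
where $\hat G$ is a GMLE.

Take for example $Y_i\sim N(\theta_i,1)$. For $T=y$ the two estimators are identical. Greenshtein and Ritov (2022) prove this for every exponential family, provided $\hat G$ is supported in the interior of $\Omega$. They suggest that further derivatives give a similar equivalence for higher cumulants. As an exact identity this fails at the second moment, where the GMLE must produce a nonnegative variance for $\theta$. What remains for $T=y^2$ is the inequality $\hat\eta\ge\bar T$. We shall see that the same inequality holds for $T=e^y$, while for $T=y^4$ the difference takes both signs. Our purpose is to find all such identities and inequalities.

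**GMLE and its gradient.** A GMLE maximizes $\prod_i f_G(Y_i)$ over all distributions $G$ (Kiefer and Wolfowitz, 1956). It need not be unique, but the fitted values $f_{\hat G}(Y_i)$ are. A distribution $\hat G$ with positive fitted values is a GMLE if and only if
$$D(\theta)\equiv\frac1n\sum_i\frac{f_\theta(Y_i)}{f_{\hat G}(Y_i)}\le1\quad\text{for all }\theta,\tag{2}$$
and then $\hat G$ is carried by $\{D=1\}$. The same is true of a *weighted sample*, in which $1/n$ is replaced by positive weights with sum one. See Lindsay (1983, 1995).

We say that the GMLE **majorizes** $T$ if, for every $n$ and every sample, at least one GMLE gives $\hat\eta\ge\bar T$. It **reproduces** $T$ if $\hat\eta=\bar T$ for every $n$, every sample and every GMLE.

Earlier exact results give sufficient conditions. First and second order conditions at the atoms of $\hat G$ are classical; see Lindsay (1995) and, in rate distortion theory, Rose (1994). Deriving moment inequalities by tilting an estimator is standard under shape constraints; see Dümbgen and Rufibach (2009). Large sample comparisons of $\hat\eta$ and $\bar T$ are made by Lambert and Tierney (1984), van de Geer (1997), and Zhang and Volgushev (2026).

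Necessary conditions are known for the ordinary maximum likelihood estimator, beginning with Gauss and Poincaré; see Teicher (1961) and Duerinckx, Ley and Swan (2014). We know of none for the GMLE. Our argument borrows from Nagumo (1942) and Brezis (1970) the idea that a tangency condition makes a set invariant under a flow. The flow here is multiplication by $e^{sT}$. The difficulties are that $T$ is unbounded, that it is not assumed to have exponential moments, and that the hypothesis concerns only finite samples.

Section 2 introduces the examples. Section 3 contains the general criterion, the converse to the theorem of Greenshtein and Ritov, and the full list of inequalities for normal and Poisson mixtures. Section 4 treats stratified sampling. Four lemmas are proved in the Appendix.

## 2. Examples

In the *normal model*, $Y\sim N(\theta,I)$ and $\Omega=\mathcal Y=\mathbb R^d$. In the *Poisson model*, $Y$ has $d$ independent Poisson coordinates with mean vector $\theta\in\Omega=[0,\infty)^d$. In a *location model*, $f_\theta(y)=f(y-\theta)$ with $\theta\in\mathbb R$, where $f$ is a continuous density on the line that vanishes at infinity and has a finite mean.

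### 2.1 Sampling models

Greenshtein and Ritov (2022) consider $n$ strata. Stratum $i$ has $K_i$ respondents, of whom $X_i$ have some attribute, and $X_i\mid K_i\sim B(K_i,p_i)$.

Model (i): *Non-response.* $K_i\sim B(\kappa,\pi_i)$. We take a common $\kappa$ and write $\lambda_i=\kappa\pi_i$.

Model (ii): *Post-stratification.* $K_i\sim\mathrm{Poisson}(\lambda_i)$.

Put $Y=(X,K-X)$, whose mean is $(\lambda p,\lambda(1-p))$. In Section 3 this mean is the parameter, so that Model (i) is trinomial and Model (ii) is the Poisson model with $d=2$. In Section 4 the parameter is $(\lambda,p)$.

## 3. Exact identities and inequalities for GMLE estimators

Given a GMLE $\hat G$ and a function $g$, define
$$\hat E_\theta\, g=\frac1n\sum_i g(Y_i)\frac{f_\theta(Y_i)}{f_{\hat G}(Y_i)}.$$
We use this only when $D(\theta)=1$. It is then an expectation, which weights each observation according to the posterior probability that it came from $\theta$. Clearly
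$$\int\hat E_\theta\, g\;d\hat G(\theta)=\frac1n\sum_i g(Y_i).\tag{3}$$
Suppose that $g\ge0$ and that $gf_\theta$ is proportional to a mixture $f_H$. The factor must be $E_\theta g$, so by (2),
$$\hat E_\theta\, g=E_\theta g\cdot\int D\,dH\le E_\theta g.\tag{4}$$
In the normal, Poisson and sampling models, (4) applies to $g=e^{t'y}$, with equality at $t=0$. Differentiating twice there gives
$$\hat E_\theta Y=E_\theta Y,\qquad \hat E_\theta\, YY'\preceq E_\theta\, YY'.\tag{5}$$

### 3.1 The GMLE and exponential tilting

The *$s$-tilt* of a density $q$ is $e^{sT}q/\int e^{sT}q\,d\mu$. We say that it exists when the integral is finite. Write $M(s,\theta)=E_\theta e^{sT}$, and for a measure $\chi$ on $\mathcal Y$ write $D_\chi(\theta)=\int f_\theta\,d\chi$.

**Theorem 1.** *Assume A1–A3 below.*

*(i) If the GMLE majorizes $T$, then every $s$-tilt of a mixture, $s>0$, is a mixture whenever it exists.*

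*(ii) Suppose that for each $\theta$ and all small $s>0$, the $s$-tilt of $f_\theta$ exists and is a mixture. Then $\hat\eta\ge\bar T$ for every sample and every GMLE.*

**Assumptions**

**A1** $\Omega$ and $\mathcal Y$ are separable metric spaces, and $\Omega$ is locally compact. The Borel measure $\mu$ is $\sigma$-finite and charges every nonempty open set.

**A2** For each $y$, the function $\theta\mapsto f_\theta(y)$ is a nonzero element of $C_0(\Omega)$, the continuous functions that vanish at infinity. It depends continuously on $y$ in the supremum norm.

**A3** $T$ is continuous, and $E_\theta|T|$ is finite and continuous in $\theta$.

Under A1 and A2 a GMLE exists, by compactness of the set of sub-probability measures. Mixtures are continuous in $y$, so two that agree almost everywhere agree everywhere. By A3 and Scheffé's lemma, $\theta\mapsto(1+|T|)f_\theta$ is continuous in $L_1(\mu)$. Hence $\eta$ is continuous, and by Dini's theorem
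$$E_\theta\big[(1+|T|)1_{A_m}\big]\to0\ \text{ uniformly on compact sets, whenever }A_m\downarrow\emptyset.\tag{6}$$
All the models of Section 2 satisfy A1 and A2. In the normal and Poisson models, A3 holds for every continuous $T$ with finite expectations.

The proofs follow a ratio along the flow. Given a finitely supported measure $\chi\ge0$ and positive functions $w_s$ on $\mathcal Y$, put
$$a(s,\theta)=\int e^{sT}f_\theta\,d\chi,\qquad b(s,\theta)=E_\theta w_s,\qquad\rho(s)=\sup_\theta\frac{a(s,\theta)}{b(s,\theta)}.\tag{7}$$

*Proof of Theorem 1.* (ii) By (4), $\hat E_\theta e^{sT}\le E_\theta e^{sT}$ for small $s>0$, with equality at $s=0$. The right derivatives at zero give $\hat E_\theta T\le\eta(\theta)$. Now apply (3).

(i) We claim that for every $\theta_0$, every $s_0>0$ and every finitely supported $\chi\ge0$,
$$\int e^{s_0T}f_{\theta_0}\,d\chi\le M(s_0,\theta_0)\,\max_\theta D_\chi(\theta).\tag{8}$$
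We may assume that $M(s_0,\theta_0)<\infty$ and $D_\chi(\theta_0)>0$. For $L>0$ and $0<\epsilon<1$, let $T_L=T\,1\{T\le L\}$, and use (7) with
$$w_s=e^{sT_L}+\epsilon\, e^{s\max(T_L,0)},\qquad 0\le s\le s_0.$$
Since $w_s\le2(1+e^{s_0T})$, evaluating the ratio at $\theta_0$ shows that $\rho(s)\ge c>0$, with $c$ independent of $s$ and $L$. Since $w_s\ge\epsilon$, every maximizer in (7) has $a(s,\theta)\ge c\epsilon$. By A2, the maximizers therefore lie in a compact set $S$ that does not depend on $s$ or $L$.

Considering the cases $T\le L$ and $T>L$ separately gives
$$Tw_s-\partial_sw_s\le2T\,1\{T>L\}.$$
Let $\gamma_L=\max_{\theta\in S}E_\theta[T1\{T>L\}]$. By Lemma 3 in the Appendix, $(\log\rho)'\le2\gamma_L/\epsilon$ almost everywhere. Also $\rho(0)\le\max D_\chi$ and $T_L\le T$. Hence
$$a(s_0,\theta_0)\le\rho(s_0)\,b(s_0,\theta_0)\le e^{2s_0\gamma_L/\epsilon}\,\big[(1+\epsilon)M(s_0,\theta_0)+\epsilon\big]\max D_\chi .$$
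By (6), $\gamma_L\to0$. Letting $L\to\infty$ and then $\epsilon\to0$ proves (8).

Now let $q$ be the $s_0$-tilt of $f_G$. Integrating (8) over $\theta_0\sim G$ gives $\int q\,d\chi\le\max D_\chi$ for every $\chi$. By Lemma 4, $q$ is a mixture. ∎

**Example 1.** In a location model, let $f$ be the gamma density with shape $k>1$ and scale 1, and let $T=y$. For $0<s<1$, the $s$-tilt of $f$ is the convolution of $f$ with the compound Poisson law whose Lévy density is $k(e^{sx}-1)e^{-x}/x$, $x>0$. It is therefore a mixture, and $E_{\hat G}\theta\ge\bar Y-k$ for every sample.

### 3.2 A converse for exponential mixtures

The next theorem needs one more assumption.

**A4** If $f_G=f_\theta$, then $G$ is the point mass at $\theta$.

This is weaker than identifiability of $G$. It holds in the normal and Poisson models, and in the non-identifiable Model (i) with $\kappa\ge2$, because $f_G$ determines the first two moments of $G$. It holds in every location model, because $f_G$ determines the characteristic function of $G$ near zero.

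A *version* of $\hat\eta$ is a measurable symmetric function of the sample whose value is always $E_{\hat G}\eta$ for some GMLE $\hat G$.

**Theorem 2.** *Assume A1–A4. The following are equivalent.*

*(a) The GMLE majorizes both $T$ and $-T$.*

*(b) For every $\theta$, $M(s,\theta)$ is finite for $s$ near zero, and every tilt of $f_\theta$ that exists is a member of the family.*

*(c) The GMLE reproduces $T$.*

*If the family is complete, they are also equivalent to:*

*(d) For infinitely many $n$, some version of $\hat\eta$ is unbiased under every finitely supported $G$.*

Condition (b) says that the family is a union of full exponential families with canonical statistic $T$, each having an open natural parameter set. The existence of exponential moments is part of the conclusion.

*Proof.* Theorem 1(ii), applied to $\pm T$, shows that (b) implies (c). Clearly (c) implies (a) and (d).

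Assume (d), and let $g=\hat\eta-\bar T$. For $G=\sum_{j=1}^n c_j\delta_{\theta_j}$, the expectation of $g$ is a homogeneous polynomial in $(c_1,\dots,c_n)$, and it vanishes. The coefficient of $c_1\cdots c_n$ shows that $g$ has mean zero under every product $f_{\theta_1}\times\dots\times f_{\theta_n}$. A product of complete families is complete (Landers and Rogge, 1976), so $g=0$ almost surely under each product. Countably many of the sets $\{f_\theta>0\}$ cover $\mathcal Y$, so $g=0$ almost everywhere with respect to $\mu^n$. Lemma 1 now gives (a).

It remains to derive (b) from (a).

*Step 1: a tilt that exists belongs to the family.* Let $q$ be the $s$-tilt of $f_\theta$. By Theorem 1(i), applied to $T$ or $-T$, we have $q=f_H$ for some $H$. Let $A$ be a Borel set with $0<H(A)<1$, and let $H_A$ and $H_{A^c}$ be the conditional distributions. Then
$$f_\theta=M(s,\theta)\big[H(A)\,e^{-sT}f_{H_A}+H(A^c)\,e^{-sT}f_{H_{A^c}}\big].$$
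Both terms are integrable, so by Theorem 1(i) both are multiples of mixtures. By A4 both are multiples of $f_\theta$. Hence $f_{H_A}=q$, which is also true when $H(A)=1$. Shrinking $A$ to a support point of $H$ shows that $q$ is a member of the family. Denote its parameter, which is unique by A4, by $\theta^s$. Note that
$$(\theta^s)^{-s}=\theta,\qquad M(-s,\theta^s)=1/M(s,\theta).$$

*Step 2: tilts move at a locally bounded speed.* Fix $\theta_0$, and let $\Delta(\theta)=\int|f_\theta-f_{\theta_0}|\,d\mu$. If $\theta$ leaves every compact set then $f_\theta\to0$ pointwise, so $\liminf\Delta(\theta)\ge1$ by Fatou's lemma. Therefore $B=\{\Delta\le3/4\}$ is compact. Put
$$C=1+\max_{\theta\in B}E_\theta|T|,\qquad s_0=1/(8C).$$
Suppose that $\theta^s$ exists. The curve $u\mapsto f_{\theta^u}$ is $L_1$-continuous between $0$ and $s$. Its derivative at interior points is $(T-\eta(\theta^u))f_{\theta^u}$, which has norm at most $2C$ while $\theta^u\in B$. Consequently,
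$$\Delta(\theta)\le1/4\ \text{ and }\ |s|\le s_0\quad\Longrightarrow\quad\Delta(\theta^s)\le1/2.\tag{9}$$

*Step 3: exponential moments exist.* Fix $0<r\le1/4$. By A4, $f_{\theta_0}$ is not a mixture over the closed set $\{\Delta\ge r\}$. By Lemma 4 and scaling, there is a finitely supported $\chi\ge0$ with
$$D_\chi(\theta_0)>1,\qquad D_\chi\le1\ \text{ on }\{\Delta\ge r\}.$$
Choose $\epsilon>0$ so small that
$$\frac{D_\chi(\theta_0)}{1+\epsilon}\,\exp\big(-\epsilon s_0Ce^{s_0C}\big)>1,\tag{10}$$
and use (7) with $w_s=e^{sT_L}+\epsilon$, where $T_L=T1\{T\le L\}$ as before. The sets
$$A_L=\{(s,\theta):\ 0\le s\le s_0,\ a(s,\theta)\ge b(s,\theta)\}$$
are compact, since $b\ge\epsilon$, and they decrease as $L$ grows. At a point of their intersection $A_\infty$, monotone convergence gives $M(s,\theta)+\epsilon\le a(s,\theta)$. So $\theta^s$ exists, and $D_\chi(\theta^s)=a(s,\theta)/M(s,\theta)>1$. Applying (9) to $\theta^s$ and $-s$, we find
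$$\Delta(\theta^s)<r\quad\text{and}\quad\Delta(\theta)\le1/2\qquad\text{on }A_\infty.\tag{11}$$
By compactness, $A_L\subset[0,s_0]\times B$ for all large $L$. Fix such an $L$.

Whenever $\rho(s)\ge1$, every maximizer $\theta$ in (7) lies in $B$. There $b(s,\theta)\ge e^{-s_0C}$ by Jensen's inequality, and
$$E_\theta(Tw_s-\partial_sw_s)=E_\theta[T1\{T>L\}]+\epsilon\eta(\theta)\ge-\epsilon C.$$
The GMLE majorizes $-T$, so Lemma 3 gives $(\log\rho)'\ge-\epsilon Ce^{s_0C}$ almost everywhere on $\{\rho\ge1\}$. Since $\rho(0)\ge D_\chi(\theta_0)/(1+\epsilon)$, inequality (10) shows that $\rho$ stays above 1 on $[0,s_0]$.

Thus each $A_L$ contains a point with $s=s_0$, and so does $A_\infty$. Let $(s_0,\theta)$ be such a point, and put $\theta'=\theta^{s_0}$. By (11) and Jensen's inequality,
$$\Delta(\theta')<r,\qquad M(-s_0,\theta')=1/M(s_0,\theta)\le e^{s_0C}.$$
Neither $s_0$ nor $C$ depends on $r$. Letting $r\to0$, Fatou's lemma gives $M(-s_0,\theta_0)<\infty$. The same argument for $-T$ gives $M(s_0,\theta_0)<\infty$. ∎

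The first corollary is the analogue for the GMLE of Gauss's characterization of the normal law.

**Corollary 1.** *In a location model in which $f$ has mean zero, $E_{\hat G}\theta=\bar Y$ for all samples if and only if $f$ is normal.*

*Proof.* Take $T=y$. Normal densities satisfy (b). Conversely, under (b) the tilts of $f$ are translates of $f$, so they all have the same variance. This variance is the second derivative of $\log M(s,0)$, which is therefore quadratic in $s$. ∎

**Corollary 2.** *In the normal model, the Poisson model, and Model (i) with $\kappa\ge2$, conditions (a)–(d) hold if and only if $T$ is affine.*

*Proof.* These families are complete, and an affine $T$ satisfies (b). Conversely, apply (b) at a $\theta$ for which $f_\theta>0$ everywhere. Then $sT$ differs by a constant from $\log(f_{\theta^s}/f_\theta)$, which is affine. ∎

In the sampling models, then, the GMLE is unbiased at all sample sizes only for linear combinations of $1$, $E_G\lambda$ and $E_G\lambda p$.

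### 3.3 All the inequalities for normal and Poisson mixtures

Let $\mathcal Z=(0,\infty)^d$ in the normal model and $\mathcal Z=[0,\infty)^d$ in the Poisson model. Write $\mathbf 1=(1,\dots,1)'$ and $z^y=\prod_jz_j^{y_j}$, with $0^0=1$. Put
$$h(z,y)=z^y-1-(z-\mathbf 1)'y.$$

**Theorem 3.** *In the normal or the Poisson model, let $T$ be continuous with $E_\theta|T|<\infty$ for all $\theta$. The GMLE majorizes $T$ if and only if*
$$T(y)=\alpha+\beta'y+y'\Gamma y+\int h(z,y)\,d\nu(z),\qquad y\in\mathcal Y,\tag{12}$$
*where $\Gamma$ is nonnegative definite, $\nu$ is a nonnegative measure on $\mathcal Z\setminus\{\mathbf 1\}$ with $\int|z-\mathbf 1|^2d\nu<\infty$, and the integral converges absolutely. In that case $\hat\eta\ge\bar T$ for every GMLE.*

The passage from a maximum principle to such a formula is in the spirit of Courrège (1965). Related representations appear in Berg, Christensen and Ressel (1984).

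*Proof.* Assume (12). We have
$$h(z,y)\ge-(4+2|y|)\,|z-\mathbf 1|^2.$$
For $|z-\mathbf 1|>1/2$ this follows from $z^y\ge0$. Otherwise it follows from $z^y\ge1+\sum_j y_j\log z_j$ and $|\log z_j-(z_j-1)|\le(z_j-1)^2$. So $E_\theta$ may be interchanged with the integral in (12). By (4) and (5), $\hat E_\theta h(z,Y)\le E_\theta h(z,Y)$ for every $z$, and the same holds for the polynomial part of (12). Hence $\hat E_\theta T\le\eta(\theta)$, and (3) gives $\bar T\le\hat\eta$.

Conversely, suppose that the GMLE majorizes $T$. Let $\mathcal R$ be the algebra of finite sums $R(z)=\sum_kr_kz^{y^k}$, with distinct points $y^k\in\mathcal Y$. Define the linear functional $\Lambda(R)=\sum_kr_kT(y^k)$. We first show that
$$R\ge0\text{ on }\mathcal Z,\quad R(\mathbf 1)=0\quad\Longrightarrow\quad\Lambda(R)\ge0.\tag{13}$$

In the Poisson model, let $\psi(y^k)=r_k\prod_jy^k_j!$, and let $\psi=0$ elsewhere. Let
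$$\psi_0(y)=\sum_j\big(1\{y_j=0\}-2e^{-1/2}2^{-y_j}+e^{-1}\big).$$
Both functions are bounded, and
$$E_\theta\psi=e^{-\sum_j\theta_j}R(\theta),\qquad E_\theta\psi_0=\sum_j\big(e^{-\theta_j/2}-e^{-1/2}\big)^2.$$
Lemma 2 applies to $\sigma=-(\psi+\epsilon\psi_0)\mu$, and the only zero of $D_\sigma$ is $\theta=\mathbf 1$. So $E_{\mathbf 1}[T(\psi+\epsilon\psi_0)]\ge0$. Letting $\epsilon\to0$ gives $e^{-d}\Lambda(R)\ge0$.

In the normal model, let $u_\delta$ be the uniform density on the ball of radius $\delta$, and let
$$\psi(y)=\sum_kr_k\,u_\delta(y-y^k)/f_0(y),\qquad\psi_0(y)=1-2^{d/2}e^{-|y|^2/2}.$$
Then, with $e^\theta$ taken coordinatewise,
$$E_\theta\psi=e^{-|\theta|^2/2}R(e^\theta)\int e^{\theta'x}u_\delta(x)\,dx,\qquad E_\theta\psi_0=1-e^{-|\theta|^2/4}.$$
The same argument, now at $\theta=0$, gives $\sum_kr_k\int T(y)u_\delta(y-y^k)\,dy\ge0$. Letting $\delta\to0$ proves (13).

Next we represent $\Lambda$ by a measure. Consider the locally compact space
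$$\mathcal X=\{(r,u):\ r\ge0,\ |u|=1,\ \mathbf 1+ru\in\mathcal Z\}.$$
If $R\in\mathcal R$ vanishes at $\mathbf 1$ together with its gradient, then $\tilde R(r,u)=R(\mathbf 1+ru)/r^2$ extends continuously to $\mathcal X$. Let $\mathcal V$ be the space of these functions. By (13), $\tilde R\mapsto\Lambda(R)$ is a positive linear functional on $\mathcal V$.

We use Choquet's theorem on adapted spaces (Berg, Christensen and Ressel, 1984, Section 2.2). It concerns a space of continuous functions on a locally compact space with three properties: it is spanned by its nonnegative elements, it has no common zero, and each element is $o(g)$ at infinity for some nonnegative element $g$. The theorem says that every positive linear functional on such a space is integration against a nonnegative Radon measure.

To check these properties, let $Q=1+\sum_jz_j$ in the Poisson model and $Q=1+\sum_j(z_j+1/z_j)$ in the normal model. As a function on $\mathcal X$, $Q$ is at least 1 and tends to infinity at infinity. Every power $Q^k$, $k\ge0$, lies in $\mathcal V$, as is seen by taking $R=|z-\mathbf 1|^2Q^k$. Every $|\tilde R|$ is bounded by a multiple of one of these powers. So the theorem applies, and $\Lambda(R)=\int\tilde R\,dm$ for a finite measure $m$.

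Finally,
$$T(y)=\Lambda(1)+\sum_jy_j\,\Lambda(z_j-1)+\Lambda(h(\cdot,y)).$$
For $R=h(\cdot,y)$ we have $\tilde R(0,u)=\frac12\big[(u'y)^2-\sum_ju_j^2y_j\big]$. So the part of $m$ on $\{r=0\}$ contributes a nonnegative definite quadratic form and a linear term. The rest gives the integral in (12), where $\nu$ is the image of $r^{-2}dm$ under $(r,u)\mapsto\mathbf 1+ru$. ∎

**Corollary 3.** *In the normal model, the GMLE majorizes such a $T$ if and only if $T-T(0)$ is the cumulant generating function of an infinitely divisible distribution. The only polynomials it majorizes are the convex ones of degree at most two.*

*Proof.* Substitute $z=e^t$ in (12). Replacing $e^t-\mathbf 1$ by $t\,1\{|t|\le1\}$ changes only $\beta$. The result is the general Lévy–Khintchine formula for an infinitely divisible law whose moment generating function is finite everywhere (Sato, 1999, Theorem 25.17). A cumulant generating function is convex, and it cannot be a polynomial of degree above two (Marcinkiewicz, 1939). ∎

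**Example 2.** In the univariate normal model, for each $k\ge3$, the fitted $k$th moment is below the sample moment for some data and above it for other data. In Model (ii), taking $\nu$ to be a point mass at $z=0$ gives $E_{\hat G}e^{-\lambda}\ge n^{-1}\#\{i:K_i=0\}$. The GMLE never predicts fewer empty strata than were observed.

**Remark.** Every convex $\varphi$ does satisfy an inequality in the normal model, once the noise is inflated. Let $Z\sim N(0,I)$. Van Handel (2025) shows that $E\varphi(W)\le E\varphi(cZ)$, with a universal $c$, for every centered $W$ with $P(|u'W|>x)\le2e^{-x^2/2}$ for all unit vectors $u$ and all $x\ge0$. By (4), (5) and Chernoff's bound, $W=Y-\theta$ qualifies under $\hat E_\theta$. Together with Jensen's inequality and (3), this gives, for every sample and in every dimension,
$$\int\varphi(\theta)\,d\hat G(\theta)\le\frac1n\sum_i\varphi(Y_i)\le\int E\varphi(\theta+cZ)\,d\hat G(\theta).$$
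Corollary 3 shows that $c=1$ is impossible.

## 4. The GMLE and the naive estimator in Models (i) and (ii)

The target in the sampling models is the average of the $p_i$, and its GMLE is $\hat p=E_{\hat G}\,p$. This estimator need not be unique; Greenshtein and Ritov (2026) study the range of its values. It is not among the functionals of Corollary 2. Nevertheless, (5) keeps it close to a sample mean.

Let $\hat p_i=X_i/K_i$ when $K_i>0$. When $K_i=0$, let $\hat p_i$ be any number in $[0,1]$.

**Theorem 4.** *In Model (i) or Model (ii), for every sample and every GMLE,*
$$\Big|\hat p-\frac1n\sum_i\hat p_i\Big|\le E_{\hat G}\frac1{1+\lambda}\le\frac1n\sum_i\frac1{1+K_i}.$$

*Proof.* Fix $\theta=(\lambda,p)$ with $D(\theta)=1$, and regard $\hat E_\theta$ as an average over the index $i$. Let $U=X_i-pK_i$, $V=K_i-\lambda$ and $W=\hat p_i-p$. Then $K_iW=U$ and $|W|\le m\equiv\max(p,1-p)$.

Under $\theta$, the variables $U$ and $V$ are centered and uncorrelated, with $E_\theta U^2=\lambda m(1-m)$ and $E_\theta V^2\le\lambda$. By (5) they are centered under $\hat E_\theta$, and their covariance matrix $\Sigma$ under $\hat E_\theta$ satisfies
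$$0\preceq\Sigma\preceq\mathrm{diag}\big(\lambda m(1-m),\ \lambda\big).$$
Write $\hat E_\theta U^2=\alpha\lambda m(1-m)$ and $\hat E_\theta V^2=\beta\lambda$, with $\alpha,\beta\in[0,1]$. Taking determinants on both sides gives
$$(\hat E_\theta UV)^2\le\lambda^2m(1-m)\min\{\alpha\beta,\,(1-\alpha)(1-\beta)\}\le\lambda^2m(1-m)\beta(1-\beta).$$
Multiply the identity $(1+\lambda)^2=K_i(2+\lambda-V)+(1-V)^2$ by $W$ and average. This gives
$$(1+\lambda)^2\,\hat E_\theta W=-\hat E_\theta UV+\hat E_\theta\big[W(1-V)^2\big].$$
The right side is at most
$$m+\lambda\sqrt{m\beta}\,\Big(\sqrt{m\beta}+\sqrt{(1-m)(1-\beta)}\Big)\le1+\lambda$$
in absolute value, by the Cauchy–Schwarz inequality. Hence, using Jensen's inequality,
$$|\hat E_\theta W|\le\frac1{1+\lambda}\le\hat E_\theta\frac1{1+K_i}.$$
Integrate with respect to $\hat G$ as in (3). ∎

The bound does not require the model for the $K_i$ to be true. Suppose only that the $X_i$ are independent $B(K_i,p_i)$ given the $K_i$. Choose $\hat p_i=p_i$ in the empty strata. Then, conditionally on the $K_i$,
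$$E\Big|\hat p-\frac1n\sum_ip_i\Big|\le\frac1n\sum_i\frac1{1+K_i}+\frac1{2\sqrt n}.$$

**Remark.** The order $1/K_i$ cannot be improved. In Model (ii), take two strata with $Y=(3k^2\pm k,\,3k^2)$. Since
$$\log\cosh kt\le k^2\min(t^2,|t|)\le3k^2(e^t-1-t),$$
condition (2) holds for the point mass at $(\lambda,p)=(6k^2,1/2)$. Thus $\hat p=1/2$, while the naive estimator is $1/2-1/(72k^2-2)$.

## 5. Appendix

Assumptions A1–A3 are in force throughout.

**Lemma 1.** *Suppose that for infinitely many $n$, and for $\mu^n$-almost every sample, some GMLE gives $\hat\eta\ge\bar T$. Then every weighted sample $P=\sum_ic_i\delta_{y_i}$ has a GMLE $G$ with $E_G\eta\ge\int T\,dP$.*

*Proof.* We show that the property passes to limits. Let $(c_i^m,y_i^m)\to(c_i,y_i)$ for $i\le k$, with $c_i>0$, and let $G_m$ be corresponding GMLEs that satisfy the inequality. By (2),
$$f_{G_m}(y^m_i)\ge c_i^m\sup_\theta f_\theta(y_i^m),$$
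which is bounded away from zero. By A2, there is a compact set outside which the gradient functions are below 1 for all large $m$. This set carries $G_m$. A subsequence therefore converges weakly to a distribution $G$, and along it $f_{G_m}(y_i^m)\to f_G(y_i)$ and $E_{G_m}\eta\to E_G\eta$. So $G$ satisfies both (2) and the inequality.

A set of full $\mu^n$-measure is dense. Hence the property holds for all samples of the given sizes, including those with ties. The weights of such samples approximate any $c_1,\dots,c_k$. ∎

**Lemma 2.** *Suppose that the GMLE majorizes $T$. Let $\sigma=\chi+\psi\mu$, where $\chi\ge0$ is finitely supported, possibly zero, and $\psi$ is bounded and measurable. Suppose that $\max_\theta D_\sigma=0$, and that $D_\sigma\le-c<0$ outside a compact set $S$. Then for some $\theta$,*
$$D_\sigma(\theta)=0\qquad\text{and}\qquad\int Tf_\theta\,d\sigma\le0.$$

*Proof.* For a measure $\tau\ge0$, put $J_\tau(\theta)=\int(T-\eta(\theta))f_\theta\,d\tau$. Call $\tau$ *good* if $J_\tau\le0$ at some maximizer of $D_\tau$.

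We first show that a nonzero finitely supported $\tau$ is good. Let $D_\tau$ attain its maximum $N>0$ at $\theta_0$. Let $\tau'$ be the restriction of $\tau$ to $\{f_{\theta_0}>0\}$, and let $P=f_{\theta_0}\tau'/N$. For this weighted sample, the gradient function at $\delta_{\theta_0}$ is $D_{\tau'}/N\le1$. So $\delta_{\theta_0}$ is a GMLE.

The GMLE $G$ provided by Lemma 1 has the same fitted values, so it is carried by $\{D_{\tau'}=N\}$. On that set $D_\tau=N$, and $f_\theta$ vanishes on the support of $\tau-\tau'$. Therefore
$$\int J_\tau\,dG=\int Tf_G\,d\tau'-NE_G\eta=N\Big(\int T\,dP-E_G\eta\Big)\le0,$$
and $\tau$ is good.

Now let $\tau=\mu+\delta\sigma$, with $\delta>0$ so small that $\tau\ge0$. Then
$$D_\tau=1+\delta D_\sigma,\qquad J_\tau(\theta)=\delta\Big(\int Tf_\theta\,d\sigma-\eta(\theta)D_\sigma(\theta)\Big),$$
so it suffices to show that $\tau$ is good.

Choose Borel sets $B_m\uparrow\mathcal Y$ of finite $\tau$-measure, on each of which $|T|$ and $\sup_\theta f_\theta$ are bounded. The map $y\mapsto(f_\cdot(y),\,T(y)f_\cdot(y))$ takes values in the separable space $C_0(\Omega)^2$ and is Bochner integrable on $B_m$. So there is a finitely supported $\tau_m\ge0$ whose integrals of $f_\theta$ and $Tf_\theta$ are within $1/m$ of those of $\tau|_{B_m}$, uniformly in $\theta$.

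By (6), $D_{\tau_m}\to D_\tau$ and $J_{\tau_m}\to J_\tau$ uniformly on $S$. Outside $S$ we have $D_{\tau_m}\le1-\delta c+1/m$. So for large $m$ all maximizers of $D_{\tau_m}$ lie in $S$, and one of them has $J_{\tau_m}\le0$. A limit point of these maximizers shows that $\tau$ is good. ∎

**Lemma 3.** *In (7), let $\chi\ne0$. Let $w_s(y)$ be measurable in $y$ and continuously differentiable in $s\in[0,s_0]$, with $\epsilon\le w_s\le C'$ and $|\partial_sw_s|\le C'|T|$ for some positive constants $\epsilon$ and $C'$. Then $\log\rho$ is Lipschitz. If the GMLE majorizes $T$, then for almost every $s$ some maximizer $\theta$ in (7) satisfies*
$$(\log\rho)'(s)\le\frac{E_\theta(Tw_s-\partial_sw_s)}{b(s,\theta)}.$$
*If the GMLE majorizes $-T$, the same holds with the inequality reversed.*

*Proof.* By A2, $\rho$ is bounded away from zero, and $a(s,\cdot)$ vanishes at infinity uniformly in $s$. Since $b\ge\epsilon$, there is a compact set $S$ outside which $a-\rho b\le-c<0$ for all $s$. On $S$ the derivative $\partial_s(a/b)$ is bounded, by A3. Hence $\rho$ and $\log\rho$ are Lipschitz.

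Let $\rho$ be differentiable at an interior point $s$. Apply Lemma 2 to $\sigma=e^{sT}\chi-\rho(s)w_s\mu$, for which $D_\sigma=a-\rho b$. It gives a maximizer $\theta$ with
$$\partial_sa(s,\theta)\le\rho(s)\,E_\theta(Tw_s).$$
The function $\rho(\cdot)-(a/b)(\cdot,\theta)$ is nonnegative and vanishes at $s$, so its derivative vanishes there. Thus $\rho'=(\partial_sa-\rho\,\partial_sb)/b$, and the claim follows. Applying Lemma 2 to $-T$, with the same $\sigma$, gives the reversed inequality. ∎

**Lemma 4.** *Let $F\subset\Omega$ be closed, and let $q$ be a continuous probability density. Suppose that $\int q\,d\chi\le\sup_FD_\chi$ for every finitely supported $\chi\ge0$, where $\sup\emptyset=0$. Then $q=f_H$ for a distribution $H$ on $F$.*

*Proof.* The sub-probability measures on $F$ form a compact convex set $\mathcal H$ in the topology induced by $C_0(\Omega)$, and $H\mapsto f_H(y)$ is continuous on it. For a finite set $I\subset\mathcal Y$, the set
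$$\{x\in\mathbb R^I:\ x\le f_H|_I\text{ for some }H\in\mathcal H\}$$
is closed and convex. If it did not contain $q|_I$, a separating vector would have nonnegative entries, and would define a $\chi$ that violates the hypothesis.

So the closed sets $\{H\in\mathcal H:f_H(y)\ge q(y)\}$, $y\in\mathcal Y$, have the finite intersection property, and some $H$ belongs to all of them. Since $\int f_H\,d\mu\le1=\int q\,d\mu$, this $H$ has mass one and $f_H=q$ almost everywhere. By continuity, equality holds everywhere. ∎
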